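# Computational Limits in Multi-image Alignment under Partite Planted Clique Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signal-to-noise ratio (SNR) needed to register a set of frames drops as frames are added. We ask whether an efficient algorithm can collect this gain. For a Gaussian image with $N$ pixels, Gaussian noise and $K$ independent uniform cyclic shifts, we reduce the partite planted clique problem to the estimation of a single shift.

Consider a flat spectrum, shifts ranging over the whole image, and $K\to\infty$ with $K\le N^{1/3-\varepsilon}$. Exhaustive search works down to a per-pixel SNR of order $\sqrt{\log N/(KN)}$, and polynomial time reaches any fixed fraction of the pairwise level $\sqrt{\log N/N}$. At any vanishing fraction of that level, no polynomial-time algorithm improves on guessing from the prior, provided partite planted clique is hard at all subpolynomially small edge densities. The usual conjecture at density $1/2$ gives the same conclusion at an SNR lower by at most a logarithmic factor. It also gives a polynomial gap between the statistical and computational limits for $K=N^\alpha$ and every $\alpha\in(0,1)$. Under a fine-grained hypothesis, and for $K=N^{o(1)}$, going below the pairwise level by a large fixed factor $g$ costs time $N^{\Theta(g^2)}$. The reduction applies to general power spectra, with a range of $K$ that depends on the spectrum.

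## I. Introduction

Burst photography and cryo-electron microscopy record many noisy, displaced copies of one scene, which must be registered before they can be combined. When two frames are too noisy to be registered against each other, the natural remedy is to register many frames jointly.

Aguerrebere, Delbracio, Bartesaghi and Sapiro [1] quantified this remedy by extending the time-delay analysis of Weinstein and Weiss [3]. Their Ziv–Zakai bound has an SNR threshold that decreases with the number of frames. In their flat-spectrum experiments, iterative alignment to the running average reached this threshold for two frames but missed it for eleven. They suggested the pairwise initialization as a possible cause, and compared further algorithms in [2]. This leaves a question that statistical bounds cannot answer: *can the gain from additional frames be obtained in reasonable time?*

The closest earlier results concern multi-reference alignment and group synchronization. Bandeira, Charikar, Singer and Zhu [4] showed that the alignment objective is hard to approximate on worst-case inputs, which does not address data drawn from the noise model. The works [5], [6] study how many observations are needed to recover the signal. Kireeva, Bandeira and Kunisky [7] and Li [8] give lower bounds for multi-frequency synchronization in the low-degree polynomial framework. Their model supplies a measurement with independent noise for each pair of frames, whereas cross-correlations of actual frames are dependent. Even and Ganassali [9] study an analogous gap for the alignment of several graphs.

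Average-case reductions from planted clique give lower bounds against all efficient algorithms. They are known for sparse principal components, submatrix detection and related problems [10]–[15]. We know of no earlier reduction of this kind to image alignment.

In this work we construct one, for the stochastic image model of [1]. The reduction itself is unconditional (Theorem 2), and its consequences rest on the hypotheses of Section II-C. Take a flat spectrum, shifts in a window of side $D$, and $K\to\infty$ with $K\le N^{-\varepsilon}\min(N^{1/3},D)$. Then additional frames let a polynomial-time algorithm go below the pairwise SNR level by any constant factor. Under hypothesis H2 they give nothing more, although exhaustive search gains a factor $\sqrt K$. The lower bound excludes any improvement over the prior, for any bounded, efficiently computable loss.

The main difficulty is that all candidate shifts of a frame share the same pixels, so they cannot be filled with independent pieces of a graph. We avoid constructing the latent image at all. Each vertex receives a random candidate shift, and the frames are generated one after another. Given the earlier frames, the mean of the next frame is a known *linear* function of the unknown clique indicator. A frame with this mean can be sampled from a noisy copy of the indicator, as long as a certain random matrix has small norm.

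The conversion of edges to Gaussians is the rejection kernel of [11], [12]. The sampling step is an adaptive version of the Bernoulli rotations of Brennan and Bresler [14]. The same way of splitting a Gaussian observation appears in differential privacy [16], [17].

Section II sets up the problem. Sections III and IV give performance bounds without and with a limit on computation. Section V compares them, and Section VI concludes. All proofs are in the appendices.

## II. Multi-image registration: a computational problem

| Symbol | Meaning |
|---|---|
| $N=m^2$ | Number of pixels |
| $K$ | Number of unknown shifts |
| $D$, $\Gamma=N/D^2$ | Side of the shift window; ratio of image area to window area |
| $s_\omega$, $\bar s$ | SNR at frequency $\omega$; its maximum |
| $\Lambda=\sum_\omega s_\omega^2$ | Strength of the correlation peak between two frames |
| $k,n,q$ | Number of parts, part size and edge density of a graph |

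*Table I. Main notation.*

### A. Image model

Images are periodic, with odd side $m$. Let $\Omega$ contain one frequency from each pair $\pm\omega$ of nonzero DFT frequencies in $(-\pi,\pi)^2$, so that $|\Omega|=(N-1)/2$. The zero frequency carries no information on the shifts and is omitted. After whitening the noise, the stochastic model of [1] is

$$z_i(\omega)=u(\omega)e^{-\imath\,\omega\cdot\tau_i}+\xi_i(\omega),\qquad i=0,\dots,K,\quad\omega\in\Omega.\tag{1}$$

Here $u(\omega)\sim\mathcal{CN}(0,s_\omega)$ and $\xi_i(\omega)\sim\mathcal{CN}(0,1)$ are circular complex Gaussians. We set $\tau_0=0$, and $\tau_1,\dots,\tau_K$ are uniform on $[0,D)^2$, with $1\le D\le m$. All these variables are independent. The spectrum is known and not identically zero.

A *flat spectrum* has $s_\omega=\rho$ for all $\omega$, so $\Lambda=(N-1)\rho^2/2$. The SNR as defined in [1] is then $2\pi^2\rho/3$. We call

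$$\rho_2=\sqrt{\log N/N}$$

the *pairwise level*. All parameters may depend on $N$, and limits are taken as $N\to\infty$.

### B. Performance evaluation

An algorithm receives all the frames and has only to estimate $\tau_1$. Its output $\hat\tau$ lies in the grid $\Theta\subset[0,m)^2$ of mesh $1/N$, which has $N^3$ points.

A *loss* is a polynomial-time computable function $\ell:\Theta\times[0,D)^2\to[0,1]$. The *advantage* of the algorithm is

$$\ell_0-\mathbb E\,\ell(\hat\tau,\tau_1),\qquad \ell_0=\min_{\theta\in\Theta}\mathbb E\,\ell(\theta,\tau_1).\tag{2}$$

We say that alignment is **hard** if, for every loss, every randomized polynomial-time algorithm has advantage at most $o(1)$.

Two losses show what this means. The loss $\min(1,\|\theta-\tau\|^2/2D^2)$ has $\ell_0\ge1/12$. Hardness therefore forces an expected mean squared error of at least $(1-o(1))D^2/12$ per coordinate, which is the saturation value in [1].

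Next, call an estimate a *miss* if $\|\hat\tau-\tau_1\|_\infty\ge1$ modulo $m$. If $D\to\infty$, hardness forces the miss probability to tend to one.

As is customary for such reductions, we treat continuous random variables as exactly samplable and parameter sequences as efficiently computable. Discretization is discussed in [11].

### C. Hardness hypotheses

In the problem $\mathrm{PC}(k,n,q)$ we observe a graph with $k$ parts of $n$ vertices each. Under the null law, vertices in different parts are joined independently with probability $q$. Under the planted law, one uniformly random vertex is also chosen in each part, and the chosen vertices are joined into a clique. A test *solves* the problem along a sequence with $n\to\infty$ if both error probabilities tend to zero.

- **H1.** For every $\varepsilon>0$, no polynomial-time test solves $\mathrm{PC}(k,n,1/2)$ along a sequence with $k\le n^{1-\varepsilon}$.
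- **H2.** The same holds for every sequence of densities $q\le1/2$ with $\log(1/q)=o(\log n)$.
- **H3.** There is $c>0$ such that, for each fixed $\gamma\ge1$, no test running in time $n^{c\gamma}$ solves $\mathrm{PC}(k,n,n^{-1/\gamma})$ along a sequence with $k=n^{o(1)}$.

H1 is the $k$-partite planted clique conjecture of [14], weakened by a polynomial margin. H2 extends it to sparser graphs. H3 says that searching for cliques of size $O(\gamma)$ is optimal up to a constant in the exponent; it is a sparse analogue of the hypothesis in [18].

The same calculation is evidence for all three. The copies of a pattern with $v$ vertices and $e$ edges contribute at most $(k/n)^vq^{-e}$ to the second moment of the likelihood ratio. Since $e\le v^2/2$, this is small until $v$ reaches about $2\log(n/k)/\log(1/q)$.

## III. Performance bounds: unrestricted computation

We first record a statistical benchmark, obtained by standard arguments and without optimizing constants. Define the normalized correlation peak

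$$\kappa(d)=\Lambda^{-1}\sum_{\omega\in\Omega}s_\omega^2\cos(\omega\cdot d).$$

**Proposition 1.**

*(a) Let $2\le r\le K+1$ and $r\bar s\le1$. There is an algorithm that uses $r$ frames, runs in time $N^{3r+O(1)}$, and satisfies*

$$\mathbb E\,[1-\kappa(\hat\tau-\tau_1)]\le C\sqrt{\frac{\log N}{r\Lambda}}\tag{3}$$

*for an absolute constant $C$. For a flat spectrum, its miss probability is at most twice this bound.*

*(b) Every estimator has advantage at most $\sqrt{K\Lambda/2}$.*

The proof is in Appendix A. For a flat spectrum, two frames suffice when $\rho\gg\rho_2$. When $(K+1)\rho\le1$, using all the frames suffices for $\rho\gg\rho_2/\sqrt K$, at a cost exponential in $K$.

## IV. Performance bounds: restricted computation

### A. Reduction from planted clique

In the following theorem, each part of the graph produces $t$ frames. The number $\mu$ is the signal amplitude extracted from one edge.

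**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $k,n,t$ be positive integers with*

$$K\le kt,\qquad\log^3N\le k\le n\le N^2,\qquad t\le N,$$

*and suppose that $t=1$ or $D=m$. Let $q\in(0,1/2]$ and $\mu\ge1/\log N$, and assume*

$$\mu^2+\mu\sqrt{12\log k}\le\tfrac12\log(1/q),\tag{4}$$

$$C_\varepsilon\,t^2\Lambda\le\mu^2,\tag{5}$$

$$\bar s^2\,n^2t\,(t\Gamma+k)\le N^{-\varepsilon}.\tag{6}$$

*Suppose an alignment algorithm runs in time $T$ and has advantage at least a fixed $\delta>0$ for some loss. Then $\mathrm{PC}((k+1)\lceil\log N\rceil,n,q)$ can be solved in time $N^{O(1)}T$, where the exponent is absolute.*

Appendices B–E contain the proof. For $t=1$, condition (5) loses only a constant factor in signal strength. This is what allows us to find the exact order of the threshold.

### B. Lower bounds for general spectra

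**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $K\le N$. There are positive constants $c_\varepsilon$ and $g_\varepsilon$ such that the following statements hold. In (i)–(iii), assume*

$$K^2(K+\Gamma)\,\bar s^2\le N^{-\varepsilon}.\tag{7}$$

*(i) Under H1, alignment is hard if $\Lambda\le c_\varepsilon/\log(K+\log N)$.*

*(ii) Under H2, alignment is hard if $\Lambda=o(\log N)$.*

*(iii) Under H3, let $K=N^{o(1)}$ and $\Lambda\le(\log N)/g^2$ for a fixed $g\ge g_\varepsilon$. Then every algorithm running in time $N^{c_\varepsilon g^2}$ has advantage at most $o(1)$.*

*(iv) If $D=m$, statement (i) remains true when (7) is replaced by*

$$K^2(1+K\Lambda)\,\bar s^2\le N^{-\varepsilon}.\tag{8}$$

The proof is in Appendix F. Part (ii) matches Proposition 1 for every spectrum satisfying (7). Indeed, if $K\to\infty$ and $\Lambda/\log N$ stays bounded away from zero, a constant $r$ makes (3) as small as desired.

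**Flat spectrum images.** In this case the results take the following form.

**Corollary 4.** *Let $s_\omega=\rho$ for all $\omega$.*

*(a) Fix $\varepsilon\in(0,1)$, and let $K\to\infty$ with $K\le N^{-\varepsilon}\min(N^{1/3},D)$.*

- *For fixed $g\ge1$ and $\delta\in(0,1)$, if $\rho\ge\rho_2/g$, a miss probability of at most $\delta$ is achievable in time $N^{O(g^2/\delta^2)}$.*
- *Under H2, alignment is hard if $\rho=o(\rho_2)$.*
- *Under H1, alignment is hard if $N\rho^2\le c_\varepsilon/\log(K+\log N)$.*
- *Under H3, if $K=N^{o(1)}$ and $\rho=\rho_2/g$ for a fixed $g\ge g_\varepsilon$, a constant advantage requires time greater than $N^{c_\varepsilon g^2}$.*

*(b) Let $D=m$, $K=\lfloor N^\alpha\rfloor$ and $\rho=N^{-\beta}$, with $0<\alpha<1$. Exhaustive search achieves a vanishing miss probability if $\beta<(1+\alpha)/2$. Under H1, alignment is hard if*

$$\beta>\max\Big(\frac12,\frac{1+3\alpha}{4}\Big).\tag{9}$$

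*For every $\alpha\in(0,1)$, both conditions hold on a nonempty interval of $\beta$.*

**Other spectra.** If $s_\omega=\rho S(\omega)$ for a fixed nonzero continuous spectral density $S$, then $\Lambda\asymp N\rho^2$ and $\bar s\asymp\rho$. The hardness statements of Corollary 4 then hold with different constants.

For the pure $\|\omega\|^{-2}$ model of natural images in [1], we have $\Lambda\asymp\bar s^2$. Conditions (7) and (8) then force $K\Lambda\to0$, so Theorem 3 adds nothing to Proposition 1(b). We make no hardness claim for that model.

## V. Comparison of performance bounds

In the setting of Corollary 4(a), the bounds describe four regions.

**i) Pairwise** ($\rho\gg\rho_2$). Two frames locate the shift to within a pixel.

**ii) Polynomial search** ($\rho=\rho_2/g$, with $g$ large and fixed). A joint search over $O(g^2)$ frames achieves a small fixed miss probability. Under H3 and for $K=N^{o(1)}$, its exponent is optimal up to a constant factor. Each further halving of $\rho$ multiplies both the upper and the lower bound on the exponent by four.

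**iii) Hard** ($\rho_2/\sqrt K\ll\rho\ll\rho_2$). The data determine the shift to within a pixel. Under H2, efficient algorithms nevertheless remain at the saturation error. The Cramér–Rao and Ziv–Zakai bounds cannot reveal this region, because they also apply to exhaustive search.

**iv) Saturation** ($\rho\ll1/\sqrt{KN}$). No estimator improves on the prior.

These statements are asymptotic and do not predict the numerical gap seen at $K=10$ in [1]. They do show, under H2, that no efficient change of initialization can recover the statistical threshold as $K$ grows within this range.

**Tightness.** In Corollary 4(b), pairwise alignment succeeds for $\beta<1/2$. The boundary (9) is therefore exact for $\alpha\le1/3$. For $\alpha>1/3$, our results do not settle the strip $1/2<\beta\le(1+3\alpha)/4$.

## VI. Conclusions

We have shown that, under the conditions of Theorem 2, an alignment algorithm yields a test for partite planted clique. For flat spectra and the range of $K$ in Corollary 4(a), hypothesis H2 then places the polynomial-time threshold at order $\sqrt{\log N/N}$, independently of $K$. In that range, larger images lower the order of the efficient threshold, while additional frames change only its constant.

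The exact threshold for larger $K$ remains to be found. It would also be useful to base the result on the non-partite planted clique conjecture, and to treat shifts that are correlated in time.

## Appendix A. Proof of Proposition 1

**Part (a).** Translate each of $z_0,\dots,z_{r-1}$ by an independent, known, uniform element of the torus $[0,m)^2$. The resulting shifts $\sigma_0,\dots,\sigma_{r-1}$ are independent and uniform. Choose $\hat\theta$ uniformly among the maximizers over $\Theta^r$ of

$$F(\theta)=\sum_\omega s_\omega\Big|\sum_{i<r}z_i(\omega)e^{\imath\omega\cdot\theta_i}\Big|^2.$$

This is a low-SNR form of the Wiener-filtered objective in [2]. Output $\hat\theta_1-\hat\theta_0$, corrected for the known translations and rounded to $\Theta$.

Fix $\sigma$ and $\theta$, and put $d_i=\theta_i-\sigma_i$. The inner sums are independent centered Gaussians with variances

$$r+s_\omega\Big|\sum_ie^{\imath\omega\cdot d_i}\Big|^2\le2r.$$

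Hence $F(\theta)$ is a weighted sum of independent standard exponentials, with mean

$$r\sum_\omega s_\omega+\Lambda\sum_{i,j}\kappa(d_i-d_j).$$

The weight vector has Euclidean norm at most $2r\sqrt\Lambda$ and entries at most $2$. By [20, Lemma 1], $F(\theta)$ differs from its mean by more than $4r\sqrt{\Lambda y}+4y$ with probability at most $2e^{-y}$.

Take $y=4r\log N$ and write $\eta=\log N/(r\Lambda)$. With probability at least $1-2N^{-r}$, all $N^{3r}$ deviations are at most $r^2\Lambda(8\sqrt\eta+16\eta)$.

The function $\kappa$ is $2\pi$-Lipschitz for the maximum norm. Comparing $\hat\theta$ with the grid point nearest to $\sigma$ gives, on this event,

$$\frac1{r^2}\sum_{i,j}\big[1-\kappa(\hat d_i-\hat d_j)\big]\le\frac{2\pi}N+16\sqrt\eta+32\eta.$$

The errors $\hat d_i$ are exchangeable, so all $r(r-1)$ off-diagonal terms have the same mean. Also $r\Lambda\le N$, so $\eta\ge1/N$. This absorbs the grid errors and the failure probability, and proves (3) for $\eta\le1$. For $\eta>1$ the bound is trivial.

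For a flat spectrum, let $\psi(y)=\sin(\pi y)/(m\sin(\pi y/m))$. Then

$$\kappa(d)=\frac{N\psi(d_x)\psi(d_y)-1}{N-1}\le\psi(d_x)\psi(d_y).$$

We have $|\psi(y)|\le\min(1,1/(2|y|))$ for $|y|\le m/2$. A miss therefore implies $\kappa\le1/2$, and Markov's inequality completes the proof.

**Part (b).** Given $i$ frames and their shifts, the posterior variance of $u(\omega)$ is

$$c_i(\omega)=\frac{s_\omega}{1+is_\omega}.\tag{10}$$

The shift $\tau_1$ is independent of the other $K$ frames and their shifts. Given all of these and $\tau_1$, the coefficients $z_1(\omega)$ are independent Gaussians of variance $1+c_K(\omega)$. Their unconditional variance is $1+s_\omega$. The Gaussian maximum entropy bound gives

$$I(\tau_1;z)\le\sum_\omega\log\frac{1+s_\omega}{1+c_K(\omega)}\le\sum_\omega\big(s_\omega-c_K(\omega)\big)\le K\Lambda.$$

An estimate independent of $\tau_1$ has risk at least $\ell_0$, so Pinsker's inequality gives the claim. ∎

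## Appendix B. Sequential Gaussian simulation

Matrix norms are operator norms unless stated otherwise.

**Lemma 5.** *Let $x$ be an unknown complex vector. Consider a finite sequence of random vectors such that*

$$y_i\mid y_1,\dots,y_{i-1}\sim\mathcal{CN}(B_ix,I),$$

*where $B_i$ is a known, efficiently computable function of $y_1,\dots,y_{i-1}$. From one sample $W\sim\mathcal{CN}(x,I)$, we can efficiently generate this sequence with total variation error at most*

$$\mathbb P\Big(\Big\|\sum_iB_i^*B_i\Big\|>\frac12\Big).$$

*The probability is taken under the law of the target sequence.*

*Proof.* Put $J_i=I-\sum_{l\le i}B_l^*B_l$ and $W_0=W$. We maintain a vector $W_i$ whose law, given $y_1,\dots,y_i$, is $\mathcal{CN}(x,J_i^{-1})$.

At step $i$, compute $B_i$ and stop unless $J_i\succeq I/2$. If we continue, then $B_i^*B_i\preceq J_{i-1}$, and so $B_iJ_{i-1}^{-1}B_i^*\preceq I$. With a fresh $\zeta\sim\mathcal{CN}(0,I)$, set

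$$y_i=B_iW_{i-1}+(I-B_iJ_{i-1}^{-1}B_i^*)^{1/2}\zeta,\qquad V=J_{i-1}W_{i-1}-B_i^*y_i.$$

Given the past, $(y_i,V)$ is jointly circular Gaussian and $y_i\sim\mathcal{CN}(B_ix,I)$. Moreover,

$$\mathbb EV=J_ix,\qquad\operatorname{Cov}(V,y_i)=B_i^*-B_i^*=0,$$

$$\operatorname{Cov}(V)=J_{i-1}-2B_i^*B_i+B_i^*B_i=J_i.$$

Thus $W_i=J_i^{-1}V$ has the required conditional law.

The simulated and target laws agree on all paths that do not stop. The matrices $J_i$ decrease, so these are exactly the paths with $\|\sum_iB_i^*B_i\|\le1/2$. ∎

## Appendix C. From a graph to frames

Assume the conditions of Theorem 2. The input is a graph with parts $V_0,\dots,V_k$, each identified with $\{1,\dots,n\}$, together with a *pivot* $v\in V_0$. Part $p\ge1$ produces the frames with indices in $I_p=\{(p-1)t+1,\dots,pt\}$.

**Lemma 6.** *A randomized polynomial-time map produces frames $z_0,\dots,z_{kt}$ and candidate shifts $h_i(a)$, for $1\le i\le kt$ and $1\le a\le n$, with the following properties.*

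1. *For every input, the candidates are independent and uniform on $[0,D)^2$.*
2. *Suppose the graph is planted with clique $(a_0,\dots,a_k)$ and $v=a_0$. Put $\tau_i=h_i(a_p)$ for $i\in I_p$. Then the joint law of $(\tau,z)$ is within $o(1)$ in total variation of model (1) with $kt$ shifts.*

*Proof.* **Step 1: Gaussian observations.** We use two kinds of coordinates. Coordinate $(p,a)$ records whether vertex $a$ of $V_p$ is adjacent to the pivot. For $1\le p'<p$, coordinate $(p,a,p',b)$ records whether it is adjacent to vertex $b$ of $V_{p'}$.

Condition on the clique and let $v=a_0$. Let $x$ be the indicator of the coordinates $(p,a_p)$ and $(p,a_p,p',a_{p'})$, of which there are at most $k^2$. The recorded bits equal one on the support of $x$. Elsewhere they are independent Bernoulli($q$).

Let $f$ be the standard normal density. Let $f_1$ be the density of $\mathcal N(\sqrt2\mu,1)$ conditioned to lie below $\sqrt2\mu+\sqrt{6\log k}$. The discarded mass is at most $k^{-3}$. By (4),

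$$\frac{f_1}{f}\le\frac{e^{\mu^2+\mu\sqrt{12\log k}}}{1-k^{-3}}\le\frac{q^{-1/2}}{1-k^{-3}}\le\frac1q.$$

Hence $f_0=(f-qf_1)/(1-q)$ is a density.

Replace each one by a sample from $f_1$ and each zero by a sample from $f_0$. A Bernoulli($q$) bit becomes exactly standard normal. Both densities can be sampled by rejection with acceptance probability at least $1/2$. Allowing $N$ trials per sample adds an exponentially small error.

Now add an independent standard normal imaginary part to each coordinate and divide by $\sqrt2$. The resulting vector $W$ is within $1/k+o(1)=o(1)$ of $\mathcal{CN}(\mu x,I)$ in total variation.

**Step 2: the conditional law of a frame.** Draw the candidates, and independently draw $z_0(\omega)\sim\mathcal{CN}(0,1+s_\omega)$. The shifts $\tau_i=h_i(a_p)$ are independent and have the correct prior. In model (1), given the shifts and the earlier frames,

$$z_i(\omega)\sim\mathcal{CN}\Big(c_i(\omega)\,e^{-\imath\omega\cdot\tau_i}\sum_{j<i}e^{\imath\omega\cdot\tau_j}z_j(\omega),\ 1+c_i(\omega)\Big),\tag{11}$$

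independently over $\omega$, with $c_i$ as in (10).

Suppressing $\omega$, write

$$e_i(a)=e^{-\imath\omega\cdot h_i(a)},\qquad y_i=\frac{z_i}{\sqrt{1+c_i}},\qquad\lambda_i=\frac{c_i}{\sqrt{1+c_i}}\le s_\omega.$$

For $i\in I_p$, define a matrix $A_i$ with rows indexed by $\Omega$ and entries

$$A_i[\omega;(p,a,p',b)]=\lambda_i\,e_i(a)\sum_{j\in I_{p'}}\overline{e_j(b)}\,z_j,\tag{12}$$

$$A_i[\omega;(p,a)]=\lambda_i\,e_i(a)\Big(z_0+\sum_{j\in I_p,\ j<i}\overline{e_j(a)}\,z_j\Big).\tag{13}$$

Columns whose first index differs from $p$ are zero. This matrix is computed from the candidates and the earlier frames, without knowledge of the clique.

Summing the columns selected by $x$ shows that (11) is equivalent to

$$y_i\mid\text{past}\sim\mathcal{CN}(A_ix,I).$$

**Step 3: simulation.** Conditionally on the clique, the candidates and $z_0$, apply Lemma 5 with unknown vector $\mu x$ and $B_i=A_i/\mu$. If the simulation stops, output zero frames. Averaged over the conditioning, the additional error is at most

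$$\mathbb P\Big(\Big\|\sum_iA_i^*A_i\Big\|>\frac{\mu^2}2\Big),\tag{14}$$

where the frames follow model (1) exactly. Appendix D shows that (14) is $o(1)$. ∎

## Appendix D. The norm bound

We use the matrix Chernoff inequality [19, Theorem 1.1] in the following form. Let $X_l$ be independent positive semidefinite $d\times d$ matrices with $\|X_l\|\le R$ and $\|\sum_l\mathbb EX_l\|\le M$. Then, for $y\ge M$,

$$\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge y\Big)\le d\,(eM/y)^{y/R}.\tag{15}$$

Set

$$w=\lceil20/\varepsilon\rceil,\qquad C_\varepsilon=4e^2w^2,\qquad R=\frac{\mu^2}{C_\varepsilon t^2}.$$

Conditions (5) and (6), together with $\mu\ge1/\log N$ and $k\le n$, give for large $N$

$$\Lambda\le R,\qquad e\,n^2\Gamma\bar s^2\le N^{-\varepsilon/2}R,\qquad(kt+1)\bar s\le1.\tag{16}$$

**The candidates.** Let $E(h)=\operatorname{diag}(e^{-\imath\omega\cdot h})_{\omega\in\Omega}$. For $h$ uniform on $[0,D)^2$ and any fixed $X\succeq0$,

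$$\mathbb E\,[E(h)XE(h)^*]\preceq\Gamma\operatorname{diag}(X).\tag{17}$$

To see this, note that the integrand is positive semidefinite and that the density of $h$ is at most $\Gamma$ times the uniform density on the torus. Averaging over the torus removes all off-diagonal entries.

For $i\ge1$, and for $i>j\ge1$, define

$$G_i[\omega;a]=s_\omega e_i(a),\qquad G_{ij}[\omega;(a,b)]=s_\omega e_i(a)\overline{e_j(b)}.$$

The matrix $G_iG_i^*$ is a sum of $n$ independent rank-one terms, each of norm $\Lambda\le R$. By (17), its mean has norm at most $n\Gamma\bar s^2$. From (15) and (16),

$$\mathbb P(\|G_i\|^2\ge wR)\le N\cdot N^{-\varepsilon w/2}\le N^{-9}.$$

Next condition on $h_j$, and suppose $\|G_j\|^2\le wR$. We have

$$G_{ij}G_{ij}^*=\sum_aE(h_i(a))\,\overline{G_jG_j^*}\,E(h_i(a))^*.$$

The terms are independent and have norm at most $wR$. The diagonal entries of $G_jG_j^*$ are $ns_\omega^2$, so by (17) the mean of the sum has norm at most $n^2\Gamma\bar s^2$. A second use of (15) shows that $\|G_{ij}\|^2\ge w^2R$ has conditional probability at most $N^{-9}$.

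Finally, let $H_{p,\omega}$ be the $t\times n$ matrix with entries $e_i(a)$, $i\in I_p$. If $t=1$, its squared norm is $n$. If $D=m$, its columns are independent, have squared norm $t$, and have second-moment matrix $I$, because $\omega\ne0$. In that case (15) shows that its squared norm exceeds $10(n+t)\log N$ with probability at most $N^{-9}$.

Since $kt\le N^3$, a union bound shows that, with probability $1-o(1)$,

$$\|G_i\|^2\le w^2R,\qquad\|G_{ij}\|^2\le w^2R,\qquad\|H_{p,\omega}\|^2\le10(n+t)\log N\tag{18}$$

for all indices. Fix the clique and candidates satisfying (18).

**The mean.** The vectors $(z_j(\omega))_{0\le j\le kt}$ are now independent over $\omega$. They are centered Gaussians, and by (16) their covariance is at most $(1+(kt+1)\bar s)I\preceq2I$.

The matrix $\sum_iA_i^*A_i$ is block diagonal, with one block for each part. Fix a part $p$. Its block is $\sum_\omega M_\omega^*M_\omega$, where $M_\omega$ collects row $\omega$ of the $t$ matrices $A_i$, $i\in I_p$. The matrices $M_\omega$ are independent.

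Split a unit vector in this block as $\varphi=(\varphi_0,\varphi_1,\dots,\varphi_{p-1})$. The piece $\varphi_0$ is indexed by the columns $(p,a)$, and $\varphi_{p'}$ by the columns $(p,a,p',b)$. Rows with $s_\omega=0$ vanish. For the other rows, (12) and (13) give

$$(A_i\varphi)(\omega)=\frac{\lambda_i}{s_\omega}\sum_{j<i}\alpha_{ij}(\omega)z_j(\omega),$$

where

$$\alpha_{ij}=\begin{cases}G_i\varphi_0,&j=0,\\ G_{ij}\varphi_{p'},&j\in I_{p'},\ p'<p,\\ G_{ij}\tilde\varphi_0,&j\in I_p,\ j<i.\end{cases}$$

Here $\tilde\varphi_0$ places $\varphi_0$ on the diagonal coordinates $(a,a)$. Each piece of $\varphi$ is used for at most $t$ values of $j$. Therefore

$$\mathbb E\|A_i\varphi\|^2\le2\sum_{j<i}\|\alpha_{ij}\|^2\le2tw^2R.$$

Summing over $i\in I_p$ gives

$$\Big\|\sum_\omega\mathbb E\,M_\omega^*M_\omega\Big\|\le2t^2w^2R=\frac{\mu^2}{2e^2}.\tag{19}$$

**The individual terms.** The sums multiplying $\lambda_ie_i(a)$ in (12) and (13) are centered complex Gaussians of variance at most $2t$. For given $p$ and $\omega$, there are at most $(k+t)n\le2N^4$ of them. Let $\mathcal E_{p,\omega}$ be the event that each has squared modulus at most $20t\log N$. A single sum violates this bound with probability at most $N^{-10}$. Hence all the events $\mathcal E_{p,\omega}$ hold with probability at least $1-2N^{-3}$.

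The columns (12) of $M_\omega$ form the Kronecker product of $\operatorname{diag}(\lambda_i)H_{p,\omega}$ with a row of at most $kn$ of these sums. We bound the columns (13) by their Frobenius norm. On $\mathcal E_{p,\omega}$ this gives

$$\|M_\omega\|^2\le200\,\bar s^2knt(n+t)\log^2N+20\,\bar s^2nt^2\log N\le220\,N^{-\varepsilon}\log^2N.$$

The last step uses (6) and the inequality $knt(n+t)\le n^2t(k+t\Gamma)$.

Apply (15) with $y=\mu^2/2$ to the independent matrices $M_\omega^*M_\omega\mathbf 1_{\mathcal E_{p,\omega}}$. Their means still satisfy (19), and their dimension is at most $kn^2\le N^6$. The probability that their sum has norm at least $\mu^2/2$ is at most

$$N^6\exp\Big(-\frac{N^\varepsilon}{440\log^4N}\Big).$$

A union bound over the $k\le N^2$ parts shows that (14) is $o(1)$. ∎

## Appendix E. Proof of Theorem 2

We first build a test for a graph with $k+1$ parts. The alignment algorithm is always stopped after time $T$, with a default output if necessary.

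**Scores.** Fix a pivot $v$. One *run* applies Lemma 6 and then calls the algorithm once for each part $p\ge1$. The call receives $z_0$, then $z_{pt}$ in the role of $z_1$, and then $K-1$ of the remaining frames, chosen by a fixed rule. Let $\theta_p$ be its output. For $a\in V_p$, define

$$X_p(a)=\ell_0-\mathbb E\big[\ell(\theta_p,h_{pt}(a))\mid\text{graph}\big].$$

On every graph, only a few vertices can have a large score. Indeed, for $U\subset V_p$,

$$\sum_{a\in U}X_p(a)\le\mathbb E\max_{\theta\in\Theta}\sum_{a\in U}\big[\ell_0-\ell(\theta,h_{pt}(a))\big]\le\sqrt{\tfrac12|U|\log|\Theta|}.$$

The second step is Hoeffding's maximal inequality. It applies because, for fixed $\theta$, the summands are independent, have nonpositive mean, and lie in an interval of length one. It follows that at most

$$L=\lceil96\,\delta^{-2}\log N\rceil$$

vertices of $V_p$ have score at least $\delta/8$.

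**The test.** For each pivot, perform $N$ independent runs. In each part $p\ge1$, keep the $L$ vertices with the smallest average loss. Let $U_v$ be the resulting set of $kL$ vertices.

Except with exponentially small probability, all averages are within $\delta/16$ of their conditional means. On this event, a vertex with score at least $\delta/4$ can be matched or outranked only by vertices with score at least $\delta/8$. Every vertex with score at least $\delta/4$ is therefore kept.

Let $Y$ be the centered adjacency matrix. Its entries are $1-q$ for edges, $-q$ for non-edges between different parts, and zero within parts. Declare the graph planted if, for some pivot, the principal submatrix on $U_v$ satisfies

$$\|Y_{U_v}\|\ge\delta k/20.$$

**The planted law.** Take $v=a_0$. By Lemma 6, $\mathbb EX_p(a_p)\ge\delta-o(1)\ge\delta/2$ for every $p$. Scores are at most one, so $\mathbb P(X_p(a_p)\ge\delta/4)\ge\delta/4$.

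The fraction of parts with $X_p(a_p)\ge\delta/4$ thus has mean at least $\delta/4$. It is consequently at least $\delta/8$ with probability at least $\delta/8$. If the averages are also accurate, $U_v$ contains a clique of size at least $\delta k/8$. Its indicator vector shows that, for large $N$,

$$\|Y_{U_v}\|\ge(1-q)(\delta k/8-1)\ge\delta k/20.$$

The test therefore has power at least $\delta/9$.

**The null law.** For a fixed vertex set $U$ and a real unit vector $\varphi$, Hoeffding's inequality gives

$$\mathbb P(|\varphi^TY_U\varphi|\ge y)\le2e^{-y^2}.$$

The unit sphere in $\mathbb R^{kL}$ has a $1/4$-net with at most $9^{kL}$ points. The norm of $Y_U$ is at most twice the largest value of $|\varphi^TY_U\varphi|$ on this net. A union bound over *all* sets of $kL$ vertices bounds the false alarm probability by

$$2(9kn)^{kL}\exp(-\delta^2k^2/1600).$$

This is at most $e^{-k}$ for large $N$, because $L\log(9kn)=O(\log^2N)$ and $k\ge\log^3N$.

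**Amplification.** Given $(k+1)\lceil\log N\rceil$ parts, divide them into $\lceil\log N\rceil$ groups of $k+1$ parts. Under either law, the induced graphs are independent instances. Declare the graph planted if any group passes the test.

The two error probabilities are at most $\lceil\log N\rceil e^{-k}$ and $(1-\delta/9)^{\log N}$, and both tend to zero. All matrix sizes and numbers of runs are bounded by absolute powers of $N$, so the total time is $N^{O(1)}T$. ∎

## Appendix F. Proofs of Theorem 3 and Corollary 4

**Theorem 3.** Suppose an algorithm has advantage at least $\delta>0$ along a subsequence. We apply Theorem 2 on that subsequence, with $\varepsilon/2$ in place of $\varepsilon$. Write $C=C_{\varepsilon/2}$ and set

$$\nu=\lceil N^{\varepsilon/20}\rceil,\qquad k=\max\big(\lceil K/t\rceil,\lceil\log^3N\rceil\big),\qquad n=k\nu.$$

For large $N$ we have $N^{\varepsilon/20}\le n\le N^2$ and $(k+1)\lceil\log N\rceil\le n^{1-\varepsilon/50}$. The graph therefore lies in the size range of H1 and H2, and time polynomial in $N$ is polynomial in $n$.

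In (i)–(iii), take $t=1$. Then $k\le K\nu$, and (7) gives

$$\bar s^2n^2(\Gamma+k)\le\nu^5\bar s^2K^2(K+\Gamma)\le N^{-\varepsilon/2},$$

which is (6). It remains to choose $\mu$ and $q$.

*(i)* Take $q=1/2$ and $\mu^2=1/(900\log(K+\log N))$. Since $\log k\le4\log(K+\log N)$, the left side of (4) is less than $1/4<\frac12\log2$. Condition (5) holds if $c_\varepsilon\le1/(900C)$. The resulting test contradicts H1.

*(ii)* Take $\mu^2=\max(1,C\Lambda)$, which is $o(\log N)$, and define $q$ by equality in (4). Then $q\le1/2$ and $\log(1/q)=o(\log n)$. The resulting test contradicts H2.

*(iii)* Take

$$\mu^2=\frac{C\log N}{g^2},\qquad\gamma=\frac{\varepsilon g^2}{60C},\qquad q=n^{-1/\gamma}.$$

Then (5) holds and $\log(1/q)\ge3\mu^2$. Since $\log k=o(\log N)$, condition (4) holds for large $N$, and the number of parts is $n^{o(1)}$. The test takes time $N^{c_\varepsilon g^2+O(1)}$, while

$$n^{c\gamma}\ge N^{c\varepsilon^2g^2/(1200C)}.$$

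For small enough $c_\varepsilon$ and large enough $g_\varepsilon$, we have $\gamma\ge1$ and the test contradicts H3.

*(iv)* Take $\mu$ and $q$ as in (i), and let

$$t=\min\Big(K,\Big\lfloor\frac{\mu}{\sqrt{C\Lambda}}\Big\rfloor\Big)\ge1.$$

Conditions (4) and (5) hold. Also $kt\le2K\nu$ and $K/t^2\le1+4CK\Lambda/\mu^2$. Since $\Gamma=1$, condition (8) gives

$$\bar s^2n^2t(t+k)=\bar s^2(nt)^2(1+k/t)\le O(\nu^5\log N)\,\bar s^2K^2(1+K\Lambda)\le N^{-\varepsilon/2}.$$

The resulting test again contradicts H1. ∎

**Corollary 4.** An algorithm can lower $\rho$ by adding noise and rescaling, so achievability at one SNR implies achievability at every higher SNR.

For (a), apply Proposition 1 at $\rho=\rho_2/g$, with $r$ a sufficiently large constant multiple of $g^2/\delta^2$. For the lower bounds, $\rho\le\rho_2$ implies

$$K^2(K+\Gamma)\rho^2\le\Big(\frac{K^3}N+\frac{K^2}{D^2}\Big)\log N\le N^{-\varepsilon}$$

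for large $N$. Theorem 3(i)–(iii) then applies, since $\Lambda\le N\rho^2$.

For achievability in (b), we may assume $\alpha<\beta<(1+\alpha)/2$. Take $r=K+1$. Then $r\rho\to0$ and $r\Lambda/\log N\to\infty$, so the miss probability tends to zero.

For hardness, (9) implies that $\Lambda$, $K^2\rho^2$ and $K^3\Lambda\rho^2$ are all bounded by negative powers of $N$. Theorem 3(iv) applies. ∎
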